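\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\ind{\mathbf{1}}
\def\cX{\mathcal{X}}
\def\cU{\mathcal{U}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\yl{\underline{y}}
\def\KL{\mathrm{KL}}

\title{Linear Policies under Linear Valuations:\\ $\sqrt{T}$ Regret with Arbitrary Noise, and the Cost of Pricing Linearly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
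Xu and Wang introduced two agnostic models of feature-based dynamic pricing. In the first, valuations are arbitrary and the benchmark is the best linear pricing policy. In the second, valuations are linear plus an arbitrary unknown noise and the benchmark is the optimal price. Both have minimax regret $\tilde\Theta(T^{2/3})$. We ask how hard it is to match the best \emph{linear policy} in a market with \emph{linear valuations}. Suppose that the features have a smooth density and affect the valuations, and that valuations are bounded away from zero. Each model alone still costs $T^{2/3}$, but we show that the combination has minimax regret $\tilde\Theta(\sqrt T)$, with no continuity or shape assumption on the noise. This rate cannot be attained by using linear policies only. A seller who must announce a linear price list before each customer arrives has minimax regret $T^{2/3-\Theta(\sqrt\sigma)}$ for small $\sigma$, where $\sigma$ measures how strongly the features affect the valuations. For such a seller, the hard noise distributions have a Cantor set of optimal markups.
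\end{abstract}

\section{INTRODUCTION}

A seller of differentiated products has to learn how prices should depend on features, while seeing only whether each offer is accepted.

\fbox{\parbox{0.96\textwidth}{Feature-based pricing. For $t=1,\dots,T$:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item The seller chooses a pricing policy $\pi_t$, using past observations and randomness.
\item A customer arrives with public features $x_t\in\R^d$ and a private valuation $y_t$.
\item The price is $v_t=\pi_t(x_t)$. The seller observes $\ind_t=\ind(v_t\le y_t)$ and earns $v_t\ind_t$.
\end{enumerate}}}

\citet{xu2022} proposed two ways to study this problem with few assumptions.
\begin{enumerate}[label=(\alph*)]
\item Linear Policy (\textbf{LP}) restricts the benchmark: the seller competes with the best linear pricing policy, on arbitrary data.
\item Linear Valuation (\textbf{LV}) restricts the market: $y_t=x_t^\top\theta+N_t$, where the noise $N_t$ has an arbitrary unknown bounded distribution. The seller competes with the optimal policy.
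\end{enumerate}
The minimax regret is $\tilde\Theta(T^{2/3})$ for LP \citep{xu2022} and for LV \citep{tullii2024,xu2026}.

One restriction concerns the benchmark and the other the market, so both can be imposed. \emph{If valuations are linear, how quickly can a seller match the best linear policy? And can it do so using linear policies?} We call a seller \emph{proper} if every $\pi_t$ is linear. A proper seller can publish a price per feature in advance, which is a main practical attraction of linear pricing. The Linear-EXP4 algorithm of \citet{xu2022} is proper up to rounding of prices, and it has the optimal exponent for LP.

If the features are constant or do not affect the valuation, the problem is non-contextual and the answer is $T^{2/3}$ \citep{kleinberg2003}. We therefore consider features with a smooth density and require $\|\theta\|_2\ge\sigma>0$. When the optimal policy is far better than every linear one, any LV algorithm eventually beats the linear benchmark. The difficulty lies in markets where the two benchmarks nearly coincide. There the noise can still be irregular at fine scales, and learning the optimal policy still costs $T^{2/3}$.

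\begin{table}[t]
\centering\small
\caption{Regret for smooth i.i.d.\ features and unrestricted noise shape.}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Valuations & Arbitrary & Linear & \multicolumn{2}{c|}{\textbf{Linear}}\\ \hline
Benchmark & Linear & Optimal & \multicolumn{2}{c|}{\textbf{Linear}}\\ \hline
Seller & Any & Any & Any & Proper\\ \hline
Upper bound & $\tilde O(T^{2/3})$ & $\tilde O(T^{2/3})$ & $\tilde O(\sqrt T)$ & $O(T^{2/3-c\sqrt\sigma})$\\
 & \footnotesize\citet{xu2022} & \footnotesize\citet{xu2026} & Theorem~\ref{thm:upper} & Theorem~\ref{thm:proper-upper}\\ \hline
Lower bound & $\Omega(T^{2/3})$ & $\Omega(T^{2/3})$ & $\Omega(\sqrt T)$ & $\Omega(T^{2/3-C\sqrt\sigma})$\\
 & \footnotesize non-contextual case & Theorem~\ref{thm:lower} & Theorem~\ref{thm:lower} & Theorem~\ref{thm:proper-lower}\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Summary of Results.}
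\begin{enumerate}
\item We give an algorithm, ``Zoom-EXP4'', with $\tilde O(\sqrt T)$ regret against the best linear policy (Theorem~\ref{thm:upper}). The bound is polynomial in the dimension and uniform over the noise, which may have atoms and any number of modes.
\item The rate $\sqrt T$ is optimal. In the same class of markets, the regret against the optimal policy is still $\Omega(T^{2/3})$, so smooth features alone do not explain the improvement (Theorem~\ref{thm:lower}).
\item For proper sellers and small $\sigma$, the minimax exponent is $\frac23-\Theta(\sqrt\sigma)$ (Theorems~\ref{thm:proper-upper} and~\ref{thm:proper-lower}). Matching the best linear policy at the optimal rate therefore requires nonlinear prices.
\end{enumerate}

\noindent\textbf{Technical Novelty.} The upper bound rests on a dichotomy that holds for every noise distribution. At a suitable scale, either a simple staircase policy earns noticeably more than the best linear policy, or the revenue of linear policies is smooth and strongly concave near its maximizer. In the first case it is enough to find the staircase roughly. In the second the problem is parametric. Fast rates in pricing usually assume curvature; here it is derived from the absence of a better nonlinear policy. A proper seller cannot use the staircase, and its regret is governed by the size of the set of near-optimal constant markups. We show that this set must have holes at every scale, and that its largest possible dimension is $1-\Theta(\sqrt\sigma)$.

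\section{RELATED WORKS}

\paragraph{Agnostic Contextual Pricing.} The two models are due to \citet{xu2022}, whose appendix discusses applying LP methods in LV markets, with the optimal policy as the benchmark. We use their ``half-Lipschitz'' property and their price markdown, and our staircases are a local version of their D2-EXP4 policies. Their $\tilde O(T^{3/4})$ bound for LV was improved to $\tilde O(T^{2/3})$ by \citet{tullii2024} for Lipschitz noise, and by \citet{xu2026} for arbitrary bounded noise. The latter paper, like ours, assumes i.i.d.\ features and valuations bounded away from zero. To our knowledge, $\tilde O(T^{2/3})$ was the best bound available for our problem.

\paragraph{Faster Rates under Regularity.} \citet{chai2026} obtain $\tilde O(\sqrt T)$ regret for LV with diverse features when the noise CDF is $\frac52$-smooth and has an increasing virtual valuation. \citet{fan2026} obtain $\tilde O(T^{(2m-1)/(4m-3)})$ for $m$-smooth noise with strongly unimodal revenue. They first localize the price and then exploit concavity, as we do. Both papers compete with the optimal policy, so their benchmark is stronger than ours and their noise is more restricted. \citet{shah2019} obtain $\tilde O(\sqrt T)$ in a log-linear model under regularity conditions on the revenue. \citet{nambiar2019} compete with a linear benchmark in a misspecified model whose demand is linear in the price.

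\paragraph{Bandits.} Our subroutine is EXP4 \citep{auer2002} with the action smoothing of \citet{krishnamurthy2019}. We combine copies of it optimistically, in the manner of \citet{cutkosky2020}. The $\sqrt T$ lower bound uses the uninformative price of \citet{broder2012}. The exponent $(1+\alpha)/(2+\alpha)$ for a set of arms of dimension $\alpha$ is familiar from \citet{kleinberg2008}. That a learner can gain by leaving its benchmark class is well known in model aggregation \citep{audibert2007}.

\paragraph{Screening and Porosity.} Our structural lemmas are quantitative versions of the single-crossing and envelope arguments of mechanism design \citep{myerson1981}. That holes at every scale reduce dimension is classical; see \citet{koskela1997}. We prove the version that we need.

\section{PRELIMINARIES}

\paragraph{Symbols and Notations.} The features $x_t$ are i.i.d.\ with density $p$, supported in the Euclidean unit ball $\cX\subset\R^d$. Valuations are $y_t=x_t^\top\theta+N_t$, where the $N_t$ are i.i.d.\ and independent of the features. The horizon $T\ge2$ is known. Write $u=x^\top\theta$ and $S(w)=\P(N\ge w)$. The \emph{markup} of a price $v$ is $w=v-u$, and its expected revenue is
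\[ g(u,w)=(u+w)S(w). \]
A policy $\pi:\cX\to\R$ has value $\Phi(\pi)=\E[g(u,\pi(x)-u)]$ and norm $\|\pi\|=\sup_{\cX}|\pi|$. Its \emph{smoothed value} is $\Phi_\gamma(\pi)=\E\,\Phi(\pi+\gamma U)$, where $U$ is uniform on $[-1,1]$. We write $\lfloor a\rfloor_\gamma=\gamma\lfloor a/\gamma\rfloor$.

Linear policies include an intercept: $\beta(x)=\beta_0+x^\top\beta_1$, so that $\|\beta\|=|\beta_0|+\|\beta_1\|_2$. The markup of $\beta$ is $w_\beta(x)=\beta_0+x^\top(\beta_1-\theta)$. We call $s(\beta)=\|\beta_1-\theta\|_2$ its \emph{tilt}.

Prices may be any real numbers. This is only a convenience: a negative price will always be accepted, so a seller can post $0$ instead and simulate the outcome.

\paragraph{Regret Definitions.}
\begin{definition}
Let $\Phi^*=\sup_{\beta\in\R^{d+1}}\Phi(\beta)$. The regrets against the linear and optimal benchmarks are
\[ Reg_{LP}=T\Phi^*-\E\sum_{t=1}^Tv_t\ind_t,\qquad Reg_{LV}=T\,\E\big[\sup_wg(u,w)\big]-\E\sum_{t=1}^Tv_t\ind_t. \]
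\end{definition}

\paragraph{Summary of Assumptions.}
\begin{assumption}[bounded valuations, relevant features]\label{as:market}
For known $\sigma,\yl\in(0,1]$, we have $\sigma\le\|\theta\|_2\le1$ and $y_t\in[\yl,1]$ almost surely.
\end{assumption}
\begin{assumption}[smooth features]\label{as:smooth}
The density $p$ is $C^2$ on $\R^d$. For a known $\kappa\ge1$, the function $\eta=(\|\nabla p\|_2+\|\nabla^2p\|_{\mathrm{op}}-\kappa p)_+$ satisfies $\int\eta\le1/T$.
\end{assumption}

Assumption~\ref{as:smooth} holds for any feature distribution after a small perturbation, as in smoothed analysis \citep{kannan2018}. Let $x=\bar x+\varsigma\xi\in\cX$, where $\bar x$ has an arbitrary law and the coordinates of $\xi$ are independent of it and of each other, with density proportional to $e^{-1/(1-t^2)}$ on $(-1,1)$. Let $q$ be the density of $\varsigma\xi$, and put $H=\max_i(1-\xi_i^2)^{-1}$. Then $(\|\nabla q\|_2+\|\nabla^2q\|_{\mathrm{op}})/q=O(dH^4/\varsigma^2)$ and $\P(H>a)=O(de^{-a})$. The condition is convex in the density and translation invariant, so it holds for $x$ with $\kappa=O(d\varsigma^{-2}\log^4(dT/\varsigma))$.

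Since $y>0$, lowering a price by $t\ge0$ loses at most $t$. This is the half-Lipschitz property:
\begin{equation}\label{eq:half}
(v-t)\ind(v-t\le y)\ge v\ind(v\le y)-t.
\end{equation}
Assumption~\ref{as:smooth} gives $\int\|\nabla p\|_2\le2\kappa$, which is all that the next lemma needs from it.

\begin{lemma}\label{lem:basic}
For every unit vector $e$, the density of $x^\top e$ is at most $\kappa$. For every linear policy $h\ne0$ and $t>0$, $\P(|h(x)|\le t\|h\|)\le8\kappa t$. A best linear policy $\beta^*$ exists, and both $\|\beta^*\|$ and $s^*:=s(\beta^*)$ are at most $\bar r:=9\kappa/\yl$.
\end{lemma}
\begin{proof}
A compactly supported density on $\R$ is at most half its total variation, which gives the first claim. It implies the second when $\|h_1\|_2\ge\|h\|/4$. Otherwise $|h|>\|h\|/2$ on $\cX$ and the claim is trivial. Hence $\Phi(\beta)\le\P(0\le\beta(x)\le1)\le8\kappa/\|\beta\|$, while the constant price $\yl$ earns $\yl$. By Fatou's lemma $\Phi$ is upper semicontinuous, so it has a maximizer with $\|\beta^*\|\le8\kappa/\yl$.
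\end{proof}

\section{ALGORITHM}

Put $V=13\bar r$ and $\Lambda=2d\kappa\log(eT)/(\sigma\yl)$. We write $a\lesssim b$ if $a\le\Lambda^Cb$ for an absolute constant $C$. The algorithm has a resolution parameter $K=\lceil\Lambda^{C_0}\rceil$, where $C_0$ is a sufficiently large absolute constant. No exponent hidden in $\lesssim$ depends on $C_0$.

\subsection{Two Bandit Tools}

The subroutine $\textsc{Search}(\Pi,\gamma,n)$ runs exponential weights on a finite policy set $\Pi$ for $n$ rounds. In round $t$ it draws $\pi_t$ from its current weights and uses the policy $\pi_t+\gamma U_t$. It returns one of $\pi_1,\dots,\pi_n$ uniformly at random. The \emph{gap} of $\pi\in\Pi$ is $\max_\Pi\Phi_\gamma-\Phi_\gamma(\pi)\ge0$.

\begin{lemma}[smoothed EXP4]\label{lem:exp4}
Suppose that for every $x$, the set $\bigcup_{\pi\in\Pi}[\pi(x)-\gamma,\pi(x)+\gamma]$ lies in $[-V,V]$ and has measure at most $2\gamma A$. Then the expected sum of the gaps of $\pi_1,\dots,\pi_n$ is at most $2V\sqrt{2nA\log|\Pi|}$.
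\end{lemma}
\begin{proof}
Let $P_t$ be the weights, let $k_\pi$ be the density of $\pi(x_t)+\gamma U$, and let $q_t=\sum_\pi P_t(\pi)k_\pi$. Use the loss $\ell_t=(V-v_t\ind_t)/2V\in[0,1]$ and the unbiased estimates $\hat\ell_t(\pi)=\ell_tk_\pi(v_t)/q_t(v_t)$. Since $k_\pi\le1/2\gamma$, we have $\E\sum_\pi P_t(\pi)\hat\ell_t(\pi)^2\le A$. Exponential weights with rate $\nu$ thus has regret at most $\nu^{-1}\log|\Pi|+\nu nA/2$. Take the best $\nu$.
\end{proof}

Call a seller \emph{$B$-safe} in a market if, with probability at least $\frac12$, its revenue over its first $n$ rounds is at least $n\Phi^*-B$ for all $n\le T$. The procedure $\textsc{Combine}_B$ takes $M$ sellers and makes $\lceil\log_2T\rceil$ independent copies of each. In every round, before seeing $x_t$, it runs the copy with the largest index $(Y+B)/n$. Here $n$ is the number of rounds that the copy has had, $Y$ is its revenue so far, and the index is $+\infty$ if $n=0$.

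\begin{lemma}\label{lem:combine}
If all $M$ sellers use prices in $[-V,V]$ and one is $B$-safe, then $\textsc{Combine}_B$ has $Reg_{LP}=O(M(B+V)\log T)$. It is proper if all $M$ sellers are.
\end{lemma}
\begin{proof}
Customers are i.i.d., so we may give each copy its own independent stream. With probability at least $1-1/T$, some copy always has index at least $\Phi^*$. Then every copy satisfies $Y\ge n\Phi^*-B$ just before the last round in which it is run, so its total shortfall is at most $B+V+1$. The failure event adds at most $V+1$.
\end{proof}

\subsection{Zoom-EXP4}

Given a linear policy $\hat\beta$ and a radius $r\le\bar r$, put $\gamma=r/K$ and define two policy sets.

\begin{definition}[linear set]
$\Pi^{\mathrm{lin}}(\hat\beta,r)$ is a $\gamma$-net of the ball $\{\beta:\|\beta-\hat\beta\|\le2r\}$, with at most $(1+4K)^{d+1}$ elements.
\end{definition}
\begin{definition}[staircase set]
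A staircase is a policy $x\mapsto x^\top\hat\theta+\omega(\lfloor x^\top\hat\theta\rfloor_\gamma)$. Here $\hat\theta$ belongs to a fixed $\gamma$-net of the unit ball of size at most $(3/\gamma)^d$, and $\omega:\gamma\Z\cap[-2,1]\to\gamma\Z\cap[-V,V]$ is non-increasing with total decrease at most $11r$. The set $\Pi^{\mathrm{stair}}(\hat\beta,r)$ consists of $\hat\beta$ and all staircases within distance $8r$ of it.
\end{definition}

A staircase has at most $11K$ steps, so $\log|\Pi^{\mathrm{stair}}|=O((d+K)\log(V/\gamma))$. Let $\cR$ be the list of radii $\bar r,\bar r/2,\bar r/4,\dots$, ending with the first one that is at most $T^{-1/2}$.

\begin{algorithm}[H]
\caption{$\textsc{Zoom}(r_*,\mathrm{mode})$}
\begin{algorithmic}
\STATE \textbf{Input:} a scale $r_*\in\cR$ and a mode in $\{\mathrm{linear},\mathrm{staircase}\}$.
\STATE Set $\hat\beta=0$.
\FOR{$r\in\cR$ in decreasing order}
\STATE Set $\gamma=r/K$, \ $\Delta=\gamma\min\{1,r/r_*\}$, \ $n=\lceil K^3/\Delta^2\rceil$.
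\IF{$r=r_*$ and the mode is staircase}
\STATE Let $\pi=\textsc{Search}(\Pi^{\mathrm{stair}}(\hat\beta,r),\gamma,n)$. Use $\pi+\gamma U_t$ in all later rounds.
\ELSE
\STATE Replace $\hat\beta$ by $\textsc{Search}(\Pi^{\mathrm{lin}}(\hat\beta,r),\gamma,n)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call each call to \textsc{Search} a \emph{phase}. A phase with $\Delta\le T^{-1/2}$ outlasts the horizon, so the loop never runs out of radii. Since $\|\hat\beta\|\le4\bar r$ throughout, all prices lie in $[-V,V]$.

\textbf{Zoom-EXP4} is $\textsc{Combine}_B$ with $B=K^5\sqrt T$, applied to the $2|\cR|$ sellers $\textsc{Zoom}(r_*,\mathrm{mode})$. It does not know $p$, and it never forms an estimate of the noise distribution.

\paragraph{Computational Efficiency.} The algorithm enumerates its policy sets, which are exponentially large in $d$ and $K$. Our results concern regret only.

\section{REGRET ANALYSIS}

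Theorems~\ref{thm:proper-upper}--\ref{thm:lower} use the following convention. Fix any $d$ and any $C^2$ density $p$ supported in $\cX$, for example a perturbed density as above. Let $\cM_\sigma$ be the class of markets with this feature density that satisfy Assumption~\ref{as:market} with $\yl=1/10$. We take $\sigma\le\sigma_0$. The positive constants $\sigma_0,c,C$ depend only on $p$, while $O(\cdot)$ and $\Omega(\cdot)$ may also depend on $\sigma$.

\subsection{Upper Bounds}

\begin{theorem}[Regret of Zoom-EXP4]\label{thm:upper}
Under Assumptions~\ref{as:market} and~\ref{as:smooth}, for every noise distribution, Zoom-EXP4 satisfies
\[ Reg_{LP}\le\mathrm{poly}\big(d,\kappa,1/\sigma,1/\yl,\log T\big)\cdot\sqrt T. \]
\end{theorem}

The proof compares linear policies with the best unrestricted policy whose markups stay in a window. For $r>0$ with $s^*\le r\le\bar r$, define
\[ W_r=[\beta_0^*-5r,\ \beta_0^*+5r],\qquad R_r(u)=\sup_{w\in W_r}g(u,w),\qquad \Gamma_r(\beta)=\E R_r(u)-\Phi(\beta). \]
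If $\|\beta-\beta^*\|\le4r$, all markups of $\beta$ lie in $W_r$, and so $\Gamma_r(\beta)\ge0$. The number $\Gamma_r(\beta^*)$ is the gain from nonlinear pricing at scale $r$. The next three lemmas are proved in Appendix~\ref{app:structure}. The first says that a staircase captures this gain. The other two describe the revenue when the gain is small.

\begin{lemma}[staircases]\label{lem:stair}
If $\|\hat\beta-\beta^*\|\le r$, then some $\pi\in\Pi^{\mathrm{stair}}(\hat\beta,r)$ has $\Phi_\gamma(\pi)\ge\Phi^*+\Gamma_r(\beta^*)-9\gamma$.
\end{lemma}
\begin{lemma}[localization]\label{lem:local}
If $\|\beta-\beta^*\|\le4r$, then $\|\beta-\beta^*\|^2\lesssim r\,(\Gamma_r(\beta)+\Gamma_r(\beta^*))$.
\end{lemma}
\begin{lemma}[curvature]\label{lem:curv}
The function $\Phi$ is $C^2$ on $\{\beta:s(\beta)>0\}$. There is $\epsilon\gtrsim1$ with the following property. If $\|\beta-\beta^*\|\le4r$, $s(\beta)\ge r/4$ and $\Gamma_r(\beta)+1/T\le\epsilon r$, then for all linear $h$,
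\[ \|h\|^2/r\ \lesssim\ -\nabla^2\Phi(\beta)[h,h]\ \lesssim\ \|h\|^2/r. \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r_*$ be the largest $r\in\cR$ that satisfies at least one of
\[ \text{(a) }\ \Gamma_r(\beta^*)\ge10r/K,\qquad\text{(b) }\ r/K\le T^{-1/2},\qquad\text{(c) }\ r<2s^*. \]
The last radius in $\cR$ satisfies (b), so $r_*$ exists. Also $r_*\ge s^*$, by (c) and $\bar r\ge s^*$. Choose the staircase mode if (a) holds at $r_*$, and the linear mode otherwise. By Lemma~\ref{lem:combine}, it suffices to show that this seller is $K^5\sqrt T$-safe.

In every phase, Lemma~\ref{lem:exp4} applies with $A=9K$ and $\log|\Pi|\lesssim K\log K$. (If the horizon interrupts a phase, imagine it completed on fresh customers.) The expected average gap is $\lesssim\Delta\sqrt{\log K/K}$, hence at most $\Delta/(8|\cR|)$. By Markov's inequality, with probability at least $\frac34$, in every phase the gaps sum to at most $n\Delta$ and the output has gap at most $\Delta$. On this event we show by induction that each phase started within the horizon satisfies
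\begin{equation}\label{eq:invariant}
\|\hat\beta-\beta^*\|\le r\qquad\text{and}\qquad\max_\Pi\Phi_\gamma\ge\Phi^*-4\Delta.
\end{equation}
The first inequality holds initially by Lemma~\ref{lem:basic}.

\emph{Phases with $r>r_*$.} Here $\Delta=\gamma$. The linear set contains a policy within $\gamma$ of $\beta^*-2\gamma$. Its smoothed prices lie in $[\beta^*(x)-4\gamma,\beta^*(x)]$, so \eqref{eq:half} gives the second inequality. The output then has smoothed value at least $\Phi^*-5\gamma$. Hence some shift $\beta$ of the output by at most $\gamma$ has $\Phi(\beta)\ge\Phi^*-5\gamma$, and $\|\beta-\beta^*\|\le4r$. Since (a) fails, $\Gamma_r(\beta)+\Gamma_r(\beta^*)\le25\gamma$. Lemma~\ref{lem:local} gives $\|\beta-\beta^*\|\lesssim r/\sqrt K$, so the output is within $r/2$ of $\beta^*$.

\emph{Case (a) at $r_*$.} By Lemma~\ref{lem:stair}, $\max_\Pi\Phi_\gamma\ge\Phi^*+\gamma$. The policy used after this phase therefore has smoothed value at least $\Phi^*$.

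\emph{Case (b) but not (a) at $r_*$.} The second inequality in \eqref{eq:invariant} holds as before, and this phase outlasts the horizon.

\emph{Only (c) holds at $r_*$.} Now $s^*>r_*/2$ and $\Gamma_{r_*}(\beta^*)+1/T\le11r_*/K\le\epsilon r_*/2$. Thus Lemma~\ref{lem:curv} applies at every $\beta$ with $\|\beta-\beta^*\|\le r_*/4$ and $\Phi^*-\Phi(\beta)\le\epsilon r_*/2$. Follow a ray from $\beta^*$, where the gradient vanishes. As long as these two conditions hold,
\begin{equation}\label{eq:quadratic}
\|\beta-\beta^*\|^2/r_*\ \lesssim\ \Phi^*-\Phi(\beta)\ \lesssim\ \|\beta-\beta^*\|^2/r_*.
\end{equation}
By the right inequality they continue to hold up to distance $c_1r_*$, for some $c_1\gtrsim1$ that does not depend on $K$. The left inequality extends to distances between $c_1r_*$ and $4r_*$. Indeed, Lemma~\ref{lem:local} gives $\|\beta-\beta^*\|^2\lesssim r_*(\Phi^*-\Phi(\beta))+20r_*^2/K$, and the last term can be absorbed into the left side.

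Consider a phase with $r\le r_*$, so that $\Delta=r^2/(Kr_*)$. The net point nearest to $\beta^*$ stays within $2\gamma\le c_1r_*$ of $\beta^*$ after smoothing. By \eqref{eq:quadratic} it loses $\lesssim\gamma^2/r_*=\Delta/K$, so $\max_\Pi\Phi_\gamma\ge\Phi^*-\Delta$. Some shift $\beta$ of the output by at most $\gamma$ then loses at most $2\Delta$. By \eqref{eq:quadratic} again, $\|\beta-\beta^*\|\lesssim r/\sqrt K$, so the output is within $r/2$ of $\beta^*$. This completes the induction.

\emph{Total shortfall.} The value of $\Delta$ falls by a factor of at most $4$ between phases, so a phase started within the horizon has $\Delta\ge\min\{1/K,T^{-1/2}/4\}$. By \eqref{eq:invariant}, over any initial part of a phase,
\[ \sum_t\big(\Phi^*-\Phi_\gamma(\pi_t)\big)\le5n\Delta\le10K^3/\Delta\le40K^4\sqrt T. \]
The rounds after a staircase phase contribute at most zero. The differences $v_t\ind_t-\Phi_\gamma(\pi_t)$ are martingale differences with variance at most $V^2$. By Kolmogorov's inequality, their partial sums stay within $2V\sqrt T$ with probability at least $\frac34$. Since $40|\cR|K^4+2V\le K^5$, the seller is $K^5\sqrt T$-safe.
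\end{proof}

Zoom-EXP4 uses nonlinear policies only in the staircase mode. Without them, one can still improve slightly on the exponent $\frac23$.

\begin{theorem}[Regret of a proper seller]\label{thm:proper-upper}
Some proper seller has $Reg_{LP}=O(T^{2/3-c\sqrt\sigma})$, uniformly over $\cM_\sigma$.
\end{theorem}

The proof is in Appendix~\ref{app:proper}. Its main step shows that near-optimal constant markups cannot fill an interval. If they did, a policy that tilts across that interval would beat them all.

\subsection{Lower Bounds}

The improvement in Theorem~\ref{thm:proper-upper} has the right order.

\begin{theorem}[Lower bound for proper sellers]\label{thm:proper-lower}
Every proper seller has $\sup_{\cM_\sigma}Reg_{LP}=\Omega(T^{2/3-C\sqrt\sigma})$. This holds even if $\theta$ and $p$ are known and the noise CDF is Lipschitz.
\end{theorem}

\begin{proof}
Take $\theta=\sigma e_1$ and put $\zeta=(x-\E x)^\top e_1\in[-2,2]$. Absorbing a constant into the noise, write $y=\sigma\zeta+N$ and $w=v-\sigma\zeta$.

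\emph{The markets.} Let $\mu\in(0,\frac12]$, to be chosen. Let $\mathcal C\subset[0.5,0.7]$ be the Cantor set obtained by repeatedly removing the middle $\mu$-fraction of each interval. For $k\ge1$, let $Z=\{z_1,\dots,z_{2^k}\}\subset\mathcal C$ be the left endpoints of the intervals at level $k$. They are at least $2\gamma$ apart, where $\gamma=\frac1{10}(\frac{1-\mu}2)^k$. Define
\[ f_0(w)=\tfrac13-\tfrac1{10}\min\{\mathrm{dist}(w,Z),1\},\qquad f_j(w)=f_0(w)+\tfrac1{10}(\gamma-|w-z_j|)_+\quad(j\ge1). \]
For $0\le j\le2^k$, market $j$ has $S_j(w)=1$ for $w\le0.2$ and
\[ S_j(w)=\min\{1,\ f_j(w)/w,\ (9-10w)_+\}\qquad\text{for }w>0.2. \]
Since $f_j\ge\frac7{30}$ and $|f_j'|\le\frac15$, the function $S_j$ is non-increasing and Lipschitz with an absolute constant. The noise lies in $[0.2,0.9]$, so the market is in $\cM_\sigma$ when $\sigma\le\frac1{20}$. Outside $I_j=(z_j-\gamma,z_j+\gamma)$ we have $S_j=S_0$. On $I_j$, both lie in $[0.4,0.8]$ and $0\le S_j-S_0\le\gamma/4$.

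\emph{No linear policy earns more than $\frac13$ in market $0$.} Let $\beta$ have tilt $s$ and markup $w=w(x)$. Since $wS_0(w)\le f_0(w)$ on $\R$,
\[ \Phi(\beta)\le\tfrac13-\tfrac1{10}\E\min\{\mathrm{dist}(w,Z),1\}+\sigma\,\E[\zeta S_0(w)]. \]
The last term is at most $C\sigma\min\{s,1\}$, because $\E\zeta=0$ and $S_0$ is Lipschitz.

Every closed interval $I$ contains an open interval of length $\mu|I|/2$ that avoids $\mathcal C$. This is clear if $I\cap\mathcal C$ is empty or has diameter at most $|I|/2$. Otherwise take the smallest construction interval containing $I\cap\mathcal C$; its middle gap lies in $I$. Now $p$ is bounded below on some ball, so for $s>0$ the markup has density at least $c/s$ on an interval of length $cs$. With probability at least $c\mu$ it falls in the middle half of a gap of this kind, at distance at least $c\mu s$ from $Z$. Hence
\[ \E\min\{\mathrm{dist}(w,Z),1\}\ge c\mu^2\min\{s,1\}. \]
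Taking $\mu=C\sqrt\sigma$ with a large enough $C$ gives $\Phi(\beta)\le\frac13$.

\emph{Finding the right markup.} In market $j\ge1$, the constant markup $z_j$ earns $\frac13+\frac\gamma{10}$. Let $n_j$ be the number of rounds whose markup falls in $I_j$. By the previous step, a proper seller earns at most $\frac T3+\frac\gamma4\E_jn_j$ in market $j$. The laws $\P_j$ of the history satisfy $\KL(\P_0\|\P_j)\le C\gamma^2\E_0n_j$, and $\sum_jn_j\le T$. By the inequalities of Pinsker and Jensen,
\[ 2^{-k}\sum_{j\ge1}\E_jn_j\le2^{-k}T+CT\sqrt{2^{-k}\gamma^2T}. \]
Take the smallest $k$ for which the right side is at most $T/5$. The regret in some market is then at least $T\gamma/20$. We have $2^k=(10\gamma)^{-\alpha}$, where $\alpha=\log2/\log\frac2{1-\mu}\ge1-C\sqrt\sigma$. So $\gamma=\Omega(T^{-1/(2+\alpha)})$, and the regret is $\Omega(T^{(1+\alpha)/(2+\alpha)})=\Omega(T^{2/3-C\sqrt\sigma})$.
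\end{proof}

Our last result, proved in Appendix~\ref{app:lower}, shows that neither the exponent nor the benchmark in Theorem~\ref{thm:upper} can be improved.

\begin{theorem}[Lower bounds for all sellers]\label{thm:lower}
Every seller has $\sup_{\cM_\sigma}Reg_{LP}=\Omega(\sqrt T)$ and $\sup_{\cM_\sigma}Reg_{LV}=\Omega(T^{2/3})$. Both hold even if the noise CDF is Lipschitz.
\end{theorem}

\section{DISCUSSION}

\paragraph{Pricing versus Bandits.} Zoom-EXP4 uses the outcome of a sale only as a bandit reward. The faster rate comes from a property of demand: high markups are better assigned to products with low $u$. Two different near-optimal linear policies can therefore be rearranged into a better nonlinear one. This rules out the many equally good arms on which $T^{2/3}$ lower bounds rely, provided that the seller may use the rearranged policy.

\paragraph{The Assumptions on Features.} Some condition is needed, since $\theta=0$ and constant features both reduce to non-contextual pricing. We do not know the weakest sufficient one. Assumption~\ref{as:smooth} excludes densities with jumps, such as the unperturbed uniform distribution on a cube, although its second-derivative part is used only in Lemma~\ref{lem:curv}. Perturbed adversarial features are also not covered.

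\paragraph{Remaining Gaps.} We have not optimized the polynomial factor in Theorem~\ref{thm:upper}. For proper sellers we determine the order of the correction to $\frac23$ for small $\sigma$, but not the exact exponent at a given $\sigma$.

\section{CONCLUSION}

We studied the linear-policy benchmark in markets with linear valuations, smooth features and arbitrary noise. The minimax regret is $\tilde\Theta(\sqrt T)$, although either linearity assumption alone leaves it at $T^{2/3}$. A seller restricted to linear price lists gets only a small part of this improvement, with minimax exponent $\frac23-\Theta(\sqrt\sigma)$.

\appendix
\bigskip
{\LARGE Appendix}

\section{Proofs of the Structural Lemmas for Theorem~\ref{thm:upper}}\label{app:structure}

Fix $r>0$ with $s^*\le r\le\bar r$, and drop the subscript from $W_r$, $R_r$ and $\Gamma_r$. For $w\in W$, put $\rho(u,w)=R(u)-g(u,w)\ge0$. The function $R$ is a supremum of affine functions with slopes $S(w)\in[0,1]$, so it is convex and $1$-Lipschitz. Let $R'$ be its right derivative.

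Let $u_-$ and $n_-$ be the minima of the supports of $u$ and $N$. By independence, $u_-+n_-\ge\yl$. Put $\cU=[u_--\yl/2,\,2]$. Note that $|u+w|\le V$ on $\cU\times W$.

\begin{lemma}\label{lem:envelope}
The following hold.
\begin{enumerate}[label=(\roman*)]
\item On $\cU$, we have $R\ge\yl^2/2$ and the supremum defining $R$ is attained.
\item $\sup_\cU R'-\inf_\cU R'\lesssim r$.
\item If $u\le u'$ are in $\cU$ and $w\le w'$ are in $W$, then $(u'-u)(w'-w)\lesssim\rho(u,w)+\rho(u',w')$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We claim that
\begin{equation}\label{eq:intercept}
S(\beta_0^*-s^*)\ge\yl\qquad\text{and}\qquad\beta_0^*+s^*\ge n_-.
\end{equation}
Accepted prices are at most $1$, so $\beta^*$ sells with probability at least $\Phi^*\ge\yl$. This gives the first inequality. If the second failed, a small increase of the intercept would lose no sales. Hence $w_1=\max\{\beta_0^*-s^*,n_-\}$ lies in $W$, has $S(w_1)\ge\yl$, and has $u+w_1\ge\yl/2$ on $\cU$. The supremum is attained because $(u+w)_+S(w)$ is upper semicontinuous in $w$.

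(ii) Let $w_0$ be a maximizer at $u_0=\min\cU$. For every $w\in W$,
\[ (u_0+w_0)S(w)\le g(u_0,w)+10r\le(u_0+w_0)S(w_0)+10r. \]
By (i), $u_0+w_0\ge\yl^2/2$. So on $\cU$ we have $S(w_0)\le R'\le\sup_WS\le S(w_0)+20r/\yl^2$.

(iii) Put $D=S(w)-S(w')\ge0$ and $\bar\rho=\rho(u,w)+\rho(u',w')$. Exchanging the two markups gives
\[ \bar\rho\ge g(u,w')+g(u',w)-g(u,w)-g(u',w')=(u'-u)D. \]
Also $\bar\rho\ge g(u,w')-g(u,w)\ge(w'-w)S(w)-VD$, and $\yl^2/2\le VS(w)+\bar\rho$ by (i). These two inequalities give
\[ (w'-w)\,\yl^2/2\le V(\bar\rho+VD)+10r\bar\rho. \]
Multiply by $u'-u\le4$ and use $(u'-u)D\le\bar\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stair}]
For $u\in\cU$, let $w(u)\in W$ be a maximizer. By Lemma~\ref{lem:envelope}(iii), $w(\cdot)$ is non-increasing. Extend it by a constant to the left of $\cU$. Choose $\hat\theta$ within $\gamma$ of $\theta$, and put $\omega=\lfloor w(\cdot)\rfloor_\gamma-2\gamma$. The total decrease of $\omega$ is at most $10r+\gamma$. The markups of the resulting staircase $\pi$ are within $5r+4\gamma$ of $\beta_0^*$, and those of $\hat\beta$ are within $2r$ of it. Hence $\pi\in\Pi^{\mathrm{stair}}(\hat\beta,r)$.

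Let $x$ be in the support of $p$, and put $\tilde u=\lfloor x^\top\hat\theta\rfloor_\gamma$. Then $|\tilde u-u|\le2\gamma\le\yl/2$, so $\tilde u\in\cU$. The markup of the price $\pi(x)+\gamma U$ lies in $[w(\tilde u)-5\gamma,w(\tilde u)]$. By \eqref{eq:half}, its expected revenue is at least
\[ g(u,w(\tilde u))-5\gamma\ge R(\tilde u)-7\gamma\ge R(u)-9\gamma.\qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\delta=\|\beta-\beta^*\|\in(0,4r]$. By Lemma~\ref{lem:basic}, the two prices differ by at least $\delta/16\kappa$ with probability at least $\frac12$. Name the two policies $\beta'$ and $\beta''$ so that $E=\{x:\beta''(x)-\beta'(x)\ge\delta/16\kappa\}$ has probability at least $\frac14$.

Put $\tau=\delta/(160\kappa r)$ and $x'=x+\tau\theta/\|\theta\|_2$. Then $u':=x'^\top\theta\ge u+\sigma\tau$. Since $s(\beta'')\le5r$, every $x\in E$ satisfies
\[ w_{\beta''}(x')-w_{\beta'}(x)\ge\delta/16\kappa-5r\tau=\delta/32\kappa. \]
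Also $\int(p(x)-p(x'))_+dx\le\frac\tau2\int\|\nabla p\|_2\le\kappa\tau\le\frac1{40}$, so $\int_E\min\{p(x),p(x')\}dx\ge\frac18$. By Lemma~\ref{lem:envelope}(iii),
\[ \Gamma(\beta')+\Gamma(\beta'')\ge\int_E\min\{p(x),p(x')\}\big[\rho(u,w_{\beta'}(x))+\rho(u',w_{\beta''}(x'))\big]dx\gtrsim\tau\delta\gtrsim\delta^2/r.\qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
\emph{Moving derivatives onto the density.} Let $s=s(\beta)>0$, and let $\partial$ be the derivative in $x$ along the vector $(\beta_1-\theta)/s^2$. Then $\partial w_\beta=1$, and $\lambda:=\partial u$ is a constant with $|\lambda|\le1/s$. Regard $S=S(w_\beta(x))$ and $G=\beta(x)S$ as functions of $x$. Unless indicated, integrals are with respect to $dx$. Take $\|h\|=1$ and put $\phi=h^2p$.

If the noise CDF is smooth, then $\partial G=\lambda S+g_w$ and $\partial^2G=2\lambda\,\partial S+g_{ww}$. Integration by parts gives $\nabla\Phi(\beta)[h]=-\int G\,\partial(hp)-\lambda\int Shp$ and
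\begin{equation}\label{eq:hessian}
\nabla^2\Phi(\beta)[h,h]=\int g_{ww}\,\phi=\int G\,\partial^2\phi+2\lambda\int S\,\partial\phi.
\end{equation}
The final expressions contain no derivative of $S$. For general noise, mollify $S$. The mollification error tends to zero in $L^1(\R)$, so $\Phi$ and both expressions converge locally uniformly on $\{s>0\}$. Hence $\Phi$ is $C^2$ there, and its Hessian is the right side of \eqref{eq:hessian}.

\emph{Comparison with the envelope.} Assume the hypotheses of the lemma for some $\epsilon\le\yl^2/4$, to be chosen. In the rest of this proof, $O(\cdot)$ hides powers of $\Lambda$ that do not depend on $\epsilon$. Write $G=R(u)-\rho$ and $S=R'(u)+e$. Since $\rho\le2V$ and $\int\rho p=\Gamma(\beta)$,
\[ \int\rho\,(p+\eta)=O(\epsilon r). \]
For all real $t$ we have $R(u+t)\ge G+tS=R(u)-\rho+tS$. Taking $t=\pm\tau$ and using convexity,
\[ |e|\le\rho/\tau+R'(u+\tau)-R'(u-\tau). \]
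Set $\tau=\sqrt\epsilon$, so that $u\pm\tau\in\cU$. The density of $u$ is at most $\kappa/\sigma$, so by Lemma~\ref{lem:envelope}(ii) the last difference has expectation $O(\tau r)$. Together with $|e|\le1$, this gives
\[ \int|e|\,(p+\eta)=O(\sqrt\epsilon\,r). \]
By Assumption~\ref{as:smooth} and $s\ge r/4$, we have $|\partial^j\phi|=O((p+\eta)/r^j)$ for $j=0,1,2$, and $|\lambda|\le4/r$.

Let $\bar\phi\le\kappa/\sigma$ be the density of the image of $\phi\,dx$ under $x\mapsto u$, and let $Q=\int\bar\phi\,dR'$. Then $0\le Q=O(r)$ by Lemma~\ref{lem:envelope}(ii). Integration by parts gives $\int R'\,\partial\phi=-\lambda Q$ and $\int R\,\partial^2\phi=\lambda^2Q$. Therefore
\begin{equation}\label{eq:main}
\int S\,\partial\phi=-\lambda Q+O(\sqrt\epsilon),\qquad\nabla^2\Phi(\beta)[h,h]=-\lambda^2Q+O(\sqrt\epsilon/r).
\end{equation}

\emph{The main term is not small.} The function $S$ is non-increasing in the direction of $\partial$. The function $(V-\beta(x))\phi$ is nonnegative, $C^1$ and compactly supported. So $\int S\,\partial[(V-\beta)\phi]\ge0$. Since $\partial\beta=1+\lambda$, this says that
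\[ V\int S\,\partial\phi\ \ge\ \int S\phi+\Big(\int G\,\partial\phi+\lambda\int S\phi\Big). \]
Because $\int R\,\partial\phi=-\lambda\int R'\phi$, the bracket equals $-\int\rho\,\partial\phi+\lambda\int e\phi=O(\sqrt\epsilon)$. Moreover,
\[ V\int S\phi\ge\int G\phi\ge\tfrac12\yl^2\,\E h^2-\epsilon r, \]
and $\E h^2\ge\frac12(16\kappa)^{-2}$ by Lemma~\ref{lem:basic}. Let $\epsilon=\Lambda^{-C}$ with a large absolute constant $C$. The first part of \eqref{eq:main} then gives $-\lambda Q\gtrsim1$. Consequently
\[ 1/r\ \lesssim\ (\lambda Q)^2/Q=\lambda^2Q\ \lesssim\ 1/r, \]
with hidden factors that do not depend on $\epsilon$. For large enough $C$, the error in the second part of \eqref{eq:main} is at most half of $\lambda^2Q$, which proves the lemma.
\end{proof}

\section{Proof of the Proper Upper Bound: Theorem~\ref{thm:proper-upper}}\label{app:proper}

Here $p$ is fixed. Choose $\kappa\ge1$ with $\int\|\nabla p\|_2\le2\kappa$, so that Lemma~\ref{lem:basic} and \eqref{eq:intercept} apply. Let $\bar u=\E u$. The linear policy with constant markup $w$ loses
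\[ \psi(w)=\Phi^*-(\bar u+w)S(w)\ge0. \]
By \eqref{eq:half}, $\psi(w-t)\le\psi(w)+t$ for $t\ge0$.

\begin{lemma}[few near-optimal markups]\label{lem:porous}
Let $Z$ be a finite set of points at mutual distance at least $\delta$, with $\psi\le16\delta$ on $Z$. Then $\delta|Z|=O(\delta^{c\sqrt\sigma})$ as $\delta\to0$, uniformly over $\cM_\sigma$.
\end{lemma}
\begin{proof}
Assume that $Z$ is nonempty and $16\delta\le\frac1{20}$. A markup $w\in Z$ then earns at least $\frac1{20}$ and has $S(w)>0$, so $\bar u+w\in[\frac1{20},1]$.

\emph{Tilting across an interval.} Let $I=[b-2s,b+2s)$ meet $Z$, where $s\le\frac1{160}$. Then $\bar u+w\in[\frac1{40},2]$ on $I$. Put $\zeta=(u-\bar u)/\|\theta\|_2$. This variable lies in $[-2,2]$, has mean zero and has density at most $\kappa$, so $\E\zeta^2\ge c$. The linear policy with markup $w=b-s\zeta$ earns $\Phi^*-\E\psi(w)+\|\theta\|_2\E[\zeta S(w)]$, and this is at most $\Phi^*$. Substituting $S=(\Phi^*-\psi)/(\bar u+w)$ and using $\E\zeta=0$,
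\[ \E[\zeta S(w)]=\Phi^*\,\E\frac{s\zeta^2}{(\bar u+w)(\bar u+b)}-\E\frac{\zeta\psi(w)}{\bar u+w}\ge cs-80\,\E\psi(w). \]
Since $\sigma\le\|\theta\|_2\le1$, it follows that $\E\psi(w)\ge c\sigma s$.

\emph{Gaps at one scale.} Call the components of $\R\setminus Z$ gaps, and let $\ell_i\in[\delta,\infty]$ be their lengths. On a bounded gap, $\psi\le16\delta+\ell_i$. The density of $w$ is at most $\kappa/s$, so
\[ c\sigma s\le16\delta+\frac\kappa s\sum_{i:\text{ gap $i$ meets }I}\ell_i^2. \]
For $s\ge C\delta/\sigma$ the sum is therefore at least $t^2$, where $t=\mu s$ and $\mu=c\sqrt\sigma\le1$. It remains at least $t^2$ if each $\ell_i$ is replaced by $\min\{\ell_i,t\}$.

Partition $\R$ into half-open intervals of length $4s$, and let $n$ of them meet $Z$. Each gap meets at most two of these $n$ intervals, and the $t$-neighborhood of $Z$ has measure at most $6ns$. Hence
\[ \sum_i\min\{\ell_i,t\}^2\ge nt^2/2,\qquad\sum_i\min\{\ell_i,t\}\le6ns. \]

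\emph{Summing over scales.} Define $M(t)=\sum_i\ell_it/(\ell_i+t)$, where an unbounded gap contributes $t$. Each term is between $\frac12\min\{\ell_i,t\}$ and $\min\{\ell_i,t\}$. Thus
\[ tM'(t)=\frac1t\sum_i\Big(\frac{\ell_it}{\ell_i+t}\Big)^2\ge\frac{nt}8\ge\frac\mu{48}M(t) \]
for all $t$ between $t_1=C\mu\delta/\sigma$ and $t_2=\mu/160$. Integrating gives $M(t_1)\le M(t_2)(t_1/t_2)^{\mu/48}$. Finally, $M(t_2)\le2$ and $M(t_1)\ge\frac12|Z|\min\{\delta,t_1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper-upper}]
Let $T$ be large and put $\delta=T^{-1/10}$. We give two proper sellers with bounded prices, one of which is $O(T^{2/3-c\sqrt\sigma})$-safe. Lemma~\ref{lem:combine} then proves the theorem. As in the proof of Theorem~\ref{thm:upper}, the inequalities of Markov and Kolmogorov turn the bound of Lemma~\ref{lem:exp4} into a safety guarantee.

\emph{The first seller, for $s^*\ge\delta$.} Run \textsc{Search} for $T$ rounds on a $\gamma$-net of $\{\|\beta\|\le\bar r\}$, with $\gamma=T^{-7/25}$. By \eqref{eq:hessian}, the Hessian of $\Phi$ is $O(\delta^{-2})$ within distance $2\gamma\le\delta/2$ of $\beta^*$, and the gradient vanishes at $\beta^*$. So the best smoothed value is at least $\Phi^*-O(\gamma^2/\delta^2)$. This seller is safe with
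\[ B=O\big(T\gamma^2/\delta^2+\sqrt{T\log T/\gamma}\big)=\tilde O(T^{16/25}). \]

\emph{The second seller, for $s^*<\delta$.} For $\lceil\sqrt T\rceil$ rounds, use constant prices drawn independently and uniformly from $[0,1]$. Then $\E[\ind_t\mid x_t]=x_t^\top\theta+\E N$. Let $\hat\theta$ be the least-squares slope, projected onto the unit ball. Next, for each $b\in\delta\Z\cap[-3,3]$, use the policy $\beta_b(x)=b+x^\top\hat\theta$ for $\lceil\sqrt T\rceil$ rounds. Keep those $b$ whose average revenue is within $7\delta$ of the largest. These steps take $O(T^{3/5})$ rounds. With probability $1-o(1)$, we have $\|\hat\theta-\theta\|_2\le\delta$ and every average is within $\delta$ of its mean. Assume this event.

Let $b_0=\lfloor\beta_0^*\rfloor_\delta-2\delta$, which lies in $[-3,3]$ by \eqref{eq:intercept}. Then $\beta^*-5\delta\le\beta_{b_0}\le\beta^*$ on $\cX$, so $\Phi(\beta_{b_0})\ge\Phi^*-5\delta$. Hence $b_0$ is kept, and every kept $b$ has $\Phi(\beta_b)\ge\Phi^*-14\delta$. By \eqref{eq:half}, every kept $b$ has $\psi(b-\delta)\le16\delta$. Lemma~\ref{lem:porous} shows that $O(m/\delta)$ values are kept, where $m=\delta^{c\sqrt\sigma}$.

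For the remaining rounds, put $\gamma=(m/T)^{1/3}$ and run \textsc{Search} on a $\gamma$-net of the linear policies within $6\delta$ of a kept $\beta_b$. This region contains $\beta^*-2\gamma$, so the best smoothed value is at least $\Phi^*-4\gamma$. For each $x$, the possible prices have measure $O(m)$. This seller is safe with
\[ B=O\big(T^{3/5}+T\gamma+\sqrt{Tm\log T/\gamma}\big)=\tilde O\big(T^{3/5}+T^{2/3-c\sqrt\sigma/30}\big). \]
Both bounds are $O(T^{2/3-c\sqrt\sigma})$ after decreasing $c$.
\end{proof}

\section{Proof of the Lower Bounds: Theorem~\ref{thm:lower}}\label{app:lower}

Take $\theta=2\sigma e_1$. Absorbing a constant into the noise, write $y=u+N$ with $u=(x-\E x)^\top\theta\in[-4\sigma,4\sigma]$. Fix a non-increasing $C^1$ function $S$ that equals $1$ on $(-\infty,0.2]$, equals $1-w$ on $[0.24,0.85]$, and equals $0$ on $[0.9,\infty)$. Choose it to leave $1$ and reach $0$ quadratically, so that $|S'|\le C\sqrt{S(1-S)}$. Outside the linear part, $wS(w)\le0.24<\frac14$. For small $\sigma$, the optimal price is therefore $v_0=(1+u)/2$.

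\paragraph{The linear benchmark.} For small $\epsilon\ge0$, let market $\epsilon$ have valuation $(u+N+\epsilon v_0)/(1+\epsilon)$. This market is in $\cM_\sigma$, and it accepts a price $v$ with probability
\[ D_\epsilon=S\big(v-u+\epsilon(v-v_0)\big). \]
On the linear part of $S$, $D_\epsilon=(2+\epsilon)v_0-(1+\epsilon)v$. So the optimal price is $v_\epsilon=\frac{2+\epsilon}{2+2\epsilon}v_0$, which is a linear policy, and a price $v$ loses at least $c\min\{1,(v-v_\epsilon)^2\}$.

Increasing $\epsilon$ moves the argument of $S$ away from $v_0-u$, where $S$ is close to $\frac12$. Along the way, $S(1-S)$ is thus at most $CD_0(1-D_0)$. If $D_0\in\{0,1\}$, then $D_\epsilon=D_0$. Otherwise $|v-v_0|\le1$, and
\[ \KL\big(\mathrm{Ber}(D_\epsilon)\,\|\,\mathrm{Ber}(D_0)\big)\le\frac{(D_\epsilon-D_0)^2}{D_0(1-D_0)}\le C\epsilon^2(v-v_0)^2. \]
Let $Reg_\epsilon$ be the regret in market $\epsilon$, and let $\P_\epsilon$ be the law of the history. Since $|v_\epsilon-v_0|\le\epsilon$, the chain rule gives $\KL(\P_\epsilon\|\P_0)\le C\epsilon^2(Reg_\epsilon+T\epsilon^2)$.

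Set $\epsilon=T^{-1/4}$. If $Reg_\epsilon\ge\sqrt T$ we are done. Otherwise the Bretagnolle--Huber inequality gives $\int\min\{d\P_\epsilon,d\P_0\}\ge\frac12e^{-\KL(\P_\epsilon\|\P_0)}\ge c$. Since $|v_\epsilon-v_0|\ge c\epsilon$, the losses of any price in the two markets sum to at least $c\epsilon^2$. Hence $Reg_0+Reg_\epsilon\ge cT\epsilon^2=c\sqrt T$.

\paragraph{The optimal benchmark.} Start from market $0$, with $\sigma\le\frac1{400}$. Its optimal markup $w_0(u)=(1-u)/2$ lies in $I=[0.495,0.505]$ and has a bounded density. A markup $w\in I$ loses exactly $(w-w_0(u))^2$.

Divide $I$ into $m$ equal blocks, and each block into $m$ cells of length $\gamma=1/(100m^2)$. In each block choose one cell independently and uniformly. On that cell add to $S$ a tent with slopes $\pm1$ and height $\gamma/2$. The result is a Lipschitz survival function, and the market is in $\cM_\sigma$.

Using the peak of the tent in the block of $w_0(u)$ earns at least $0.24\gamma-0.01\gamma\ge\gamma/5$ more than the optimum of market $0$. Call a round \emph{lucky} if its markup lies under a tent and within $\sqrt\gamma$ of $w_0(u_t)$. A lucky round earns at most $\gamma/2$ more than the optimum of market $0$, and any other round earns at most that optimum. If the expected number of lucky rounds is at most $T/5$, the average regret is thus at least $T\gamma/10$.

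A round \emph{visits} a block if its markup lies in that block. Put $L=\lceil AT/m\rceil$ for a constant $A$. Fix a block and condition on all other tents. Compare with the market that has no tent in this block, stopping at the $L$-th visit or at the horizon. As in the proof of Theorem~\ref{thm:proper-lower}, the expected number of the first $L$ visits that fall under the tent is at most $L/m+CL\sqrt{\gamma^2L/m}$.

At most $m/A$ blocks receive more than $L$ visits. For each block, the number of rounds with $w_0(u_t)$ within $\sqrt\gamma$ of it is binomial with mean $O(T/m)$. Take $m=\lceil A'T^{1/6}\rceil$ for a constant $A'$. By Chernoff's bound, for large $T$ the largest of these $m$ numbers also has mean $O(T/m)$. So the expected number of lucky rounds is at most
\[ L+CmL\sqrt{\gamma^2L/m}+O(T/A)=T\cdot O\big(A/m+A^{3/2}/A'^3+1/A\big). \]
Choosing first $A$ and then $A'$ large makes this at most $T/5$ for large $T$. The regret in some market is then at least $T\gamma/10=\Omega(T^{2/3})$. \qed

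\end{document}
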